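\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\fH}{\mathfrak{H}}
\newcommand{\fW}{\mathfrak{W}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Mat}{Mat}

\title{Multishot Capacity against Restricted Adversaries:\\ The Single-Terminal Topologies on Which the\\ Cut-Set Bound Is Asymptotically Tight}
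\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study single-terminal networks in which an adversary corrupts up to $t$ edges from a prescribed set. A topology gives rise to such networks when each of its edges is deleted or replaced by a chain of safe and vulnerable bundles of edges. For every $t\ge3$, we show that the multishot capacity of all these networks tends to the Singleton Cut-Set Bound if and only if the topology is a series composition of extension-parallel graphs. On such topologies, for every $t$, the $i$-shot capacity over an alphabet of size $q$ is within $O(1/\sqrt{i\log q})$ of the bound if the attacked edges are fixed and the nodes process blocks. It is within $O(1/\sqrt{\log q})$ if the attacked edges may change. The converse uses an upper bound that combines errors at two depths of a network. This bound is asymptotically exact on a family with limiting capacity $5/3$, where the Multishot Double Cut-Set Bound with antichain cuts gives no less than $2-o(1)$.
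\end{abstract}

\section{Introduction}

In network coding, the nodes between a source and its terminals may compute with the symbols they receive. If an adversary can corrupt any $t$ edges, the capacity over large alphabets is the minimum cut reduced by $2t$~\cite{CY}. If the adversary is confined to a set of vulnerable edges, the corresponding benchmark is the Singleton Cut-Set Bound of Ravagnani and Kschischang~\cite{RK}.

Beemer, K{\i}l{\i}\c{c} and Ravagnani~\cite{BKR} studied networks that miss this bound in a single use, and developed network decoding and the Double Cut-Set Bound. Kurz~\cite{Kurz} and Hojny, K{\i}l{\i}\c{c}, Kurz and Ravagnani~\cite{HKKR} obtained sharper one-shot results for families with two intermediate nodes. Cotardo, Matthews, Ravagnani and Shapiro~\cite{CMRS} considered repeated use. They proved a Multishot Double Cut-Set Bound~\cite[Theorem~5.3]{CMRS}, treated several $2$-level families and the Butterfly Network, and asked about networks with arbitrarily many levels.

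In this paper we consider single-terminal networks of any depth, with vulnerable edges on any level. Theorem~\ref{main} gives an asymptotically matching lower bound for the Singleton Cut-Set Bound on all networks built on a series composition of extension-parallel graphs. For fixed attacked edges and block processing, the limit may be taken in the number of uses or in the alphabet size. For changing attacked edges, it is taken in the alphabet size. For each $t\ge3$, the theorem also shows that no other topology has this property. Along the way we prove an upper bound that, on an explicit family, improves the Multishot Double Cut-Set Bound with antichain cuts from $2-o(1)$ to the true limit $5/3$.

The closest earlier technique is that of the polytope codes of Kosut, Tong and Tse~\cite{KTT}. They achieve a cut-set bound on certain planar networks with one adversarial node, and they show that this bound is not always tight. We borrow their test of a linear relation by a sum of squares, which is akin to Behrend's construction~\cite{Beh}. We use it in the form of Fan, Kosut and Wagner~\cite{FKW}, where inner products travel in a header. Our count of errors and erasures is that of rank-metric decoding~\cite{SKK}, and the graph classes come from the theory of congestion games~\cite{HL,AMMO}. The main new ingredient is a partial decoder for arbitrary rational rank-metric codes. It removes all redundancy at a bottleneck without increasing the combined weight of errors and erasures, even beyond the unique decoding radius, and so it can be nested to any depth.

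Section~\ref{example} presents an example, and Section~\ref{prelim} contains the model and the main theorem. The lower bound is proved in Section~\ref{lower}, and the upper bounds and the classification in Section~\ref{upper}. Section~\ref{conclusion} concludes. The appendix states the two combinatorial theorems that we quote.

\section{Motivating Example}\label{example}

For $t\ge3$, let $\fH_t$ be the network in Figure~\ref{figH}, with an adversary that corrupts up to $t$ dashed edges.

\begin{figure}[h]
\centering
\begin{tikzpicture}[>=stealth,thick,
v/.style={circle,draw,minimum size=22pt,inner sep=0pt},
l/.style={fill=white,inner sep=2pt,font=\small}]
\node[v] (S) at (0,0) {$S$};
\node[v] (V) at (3,1) {$V$};
\node[v] (A) at (6.5,1.9) {$V_1$};
\node[v] (B) at (6.5,0.2) {$V_2$};
\node[v] (C) at (4.7,-1.3) {$V_3$};
\node[v] (T) at (9.5,0) {$T$};
\draw[->,dashed] (S) to[bend left=22] node[l]{$e_1$} (V);
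\draw[->] (S) to[bend right=15] node[l]{$e_2$} (V);
\draw[->,dashed] (V) -- node[l]{$2t-2$} (A);
\draw[->,dashed] (V) -- node[l]{$2t-2$} (B);
\draw[->,dashed] (S) -- node[l]{$2t$} (C);
\draw[->] (A) -- node[l]{$f_1$} (T);
\draw[->] (B) -- node[l]{$f_2$} (T);
\draw[->] (C) -- node[l]{$f_3$} (T);
\end{tikzpicture}
\caption{The network $\fH_t$. The source sends a vulnerable edge $e_1$ and a safe edge $e_2$ to $V$, and $2t$ vulnerable edges to $V_3$. The node $V$ sends $2t-2$ vulnerable edges to each of $V_1,V_2$. Each $V_j$ sends one safe edge $f_j$ to $T$.}
\label{figH}
\end{figure}

The Singleton Cut-Set Bound equals $2$, whether or not $e_1$ is vulnerable. If $e_1$ is made safe, Theorem~\ref{main} shows that the capacity tends to $2$. For $\fH_t$ itself, Proposition~\ref{capH} shows that it tends to $5/3$. The loss arises because $V$ merges inputs of different reliability and then divides them between two routes, either of which may fail. It cannot be detected by placing all errors on one antichain cut (Proposition~\ref{compare}).

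\section{Network Decoding and Topologies}\label{prelim}

A \textbf{network} $\mN$ is a finite acyclic directed multigraph with a source $S$ and a single terminal $T\neq S$, in which every vertex lies on a directed $S$--$T$ path. It comes with a set $\mU$ of \textbf{vulnerable} edges, and the other edges are \textbf{safe}. Each edge carries one alphabet symbol. A \textbf{network code} assigns to each intermediate node a function from its incoming symbols to its outgoing symbols. An \textbf{outer code} $C$ is a set of assignments of symbols to the edges leaving $S$.

An \textbf{error} occurs when the adversary, who is omniscient, changes the symbol delivered by a vulnerable edge. An \textbf{execution} consists of a codeword and a choice of errors. The code $C$ is \textbf{unambiguous} if executions with different codewords, and at most $t$ errors each, never deliver the same symbols to $T$. The one-shot capacity $R(Q)$ is the maximum of $\log_Q|C|$ over all network codes and unambiguous codes with an alphabet of size $Q\ge2$.

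The $i$-shot capacity $C_i$ is the maximum of $\frac1i\log_q|C|$ for $i$ uses with an alphabet of size $q\ge2$. We consider the two scenarios of~\cite{CMRS}.
\begin{itemize}
\item[A.1] The errors of all rounds lie in one set of at most $t$ edges. Nodes process whole blocks of $i$ symbols, as they do in the schemes of~\cite{CMRS} for this scenario.
\item[A.2] The adversary chooses up to $t$ edges anew in each round. Our results hold whether the nodes process blocks or act round by round.
\end{itemize}
A block is a symbol from an alphabet of size $q^i$, and a one-shot code can be repeated in every round. Hence
\begin{equation}\label{scen}
C_i=R(q^i)\ \text{ in A.1},\qquad R(q)\le C_i\le R(q^i)\ \text{ in A.2}.
\end{equation}

An edge $e$ \textbf{precedes} $e'\ne e$ if some directed path starts with $e$ and ends with $e'$. A \textbf{cut} is a set of edges that meets every $S$--$T$ path. It is an \textbf{antichain} if none of its edges precedes another. Write $x^+=\max\{x,0\}$, and for integers $y\ge0$ put
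\[
\kappa(y)=\min_{\mE'\text{ a cut}}\Big(|\mE'\setminus\mU|+(|\mE'\cap\mU|-y)^+\Big).
\]
The value of the Singleton Cut-Set Bound is $\kappa(2t)$; Remark~\ref{anti} discusses its validity.

The \textbf{parallel composition} of two networks identifies their sources and identifies their terminals. The \textbf{series composition} identifies the terminal of the first with the source of the second. Networks generated from single edges by these operations are \textbf{series-parallel}. Directly from the definition,
\begin{equation}\label{kappa}
\kappa=\min\{\kappa_1,\kappa_2\}\ \text{ in series},\qquad
\kappa(y_1+y_2)\le\kappa_1(y_1)+\kappa_2(y_2)\ \text{ in parallel}.
\end{equation}
A \textbf{bundle} of width $b\ge1$ consists of $b$ parallel edges that are all safe or all vulnerable. It has $\kappa(y)=b$ or $\kappa(y)=(b-y)^+$, respectively.

\begin{definition}
A \textbf{topology} is a network for which no vulnerable set is specified. It is \textbf{extension-parallel} if it is generated from single edges by parallel composition and by series composition, on either side, with a single edge. Following~\cite{AMMO}, a series composition of one or more extension-parallel topologies is called \textbf{SLI} (series of linearly independent).
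\end{definition}

\begin{definition}
A network is \textbf{built on} a topology $\mG$ if it is obtained from a nonempty union of $S$--$T$ paths of $\mG$ by replacing each edge with a series composition of one or more bundles.
\end{definition}

We can now state the main result.

\begin{theorem}\label{main}
Let $\mG$ be a topology.
\begin{enumerate}
\item Suppose that $\mG$ is SLI. For every network built on $\mG$ and every $t\ge0$ there is a constant $\gamma$ such that, for all $q\ge2$ and $i\ge1$,
\begin{align*}
\kappa(2t)-\gamma/\sqrt{i\log q}\ &\le\ C_i\ \le\ \kappa(2t)&&\text{in Scenario A.1},\\
\kappa(2t)-\gamma/\sqrt{\log q}\ &\le\ C_i\ \le\ \kappa(2t)&&\text{in Scenario A.2}.
\end{align*}
\item Suppose that $\mG$ is not SLI. For every $t\ge3$ there is a network built on $\mG$ such that, for all $q$ and $i$ and in both scenarios,
\[
C_i\le\kappa(2t)-\frac1{4t+1}.
\]
If $\mG$ is not series-parallel, this holds for every $t\ge1$.
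\end{enumerate}
\end{theorem}

For example, Part~1 covers every network in which each intermediate node sends a single bundle to a single next node. There may be any number of levels, and any subset of the source edges may be vulnerable. Indeed, the part of the network upstream of a node is a parallel composition of source edges and of smaller such parts, each followed by a bundle. The five families in~\cite{CMRS} are instances with two intermediate nodes.

\section{Multishot Capacity of Extension-Parallel Networks}\label{lower}

In this section we prove that networks built on an SLI topology satisfy
\begin{equation}\label{goal}
R(Q)\ge\kappa(2t)-O(1/\sqrt{\log Q}).
\end{equation}
We first show how to make a network act as a rank-metric channel with errors and erasures. We then construct a suitable code for that channel.

\subsection{Carrying a Matrix Code}

Fix $m\ge1$. A \textbf{matrix code} of length $r\ge1$ is a $\Q$-subspace $\mC\subseteq\Q^{r\times m}$. For positive integers $c,\ell$, let $\mC[c,\ell]$ be the set of matrices $x=(x_1|\cdots|x_\ell)$ with blocks $x_j\in\mC$ and entries in $\frac1c\Z\cap[-c2^\ell,c2^\ell]$. In what follows, constants never depend on $\ell$. We have
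\begin{equation}\label{count}
\log_2|\mC[c,\ell]|=\ell^2\dim\mC+O(\ell).
\end{equation}
For the upper estimate, project each block onto $\dim\mC$ entries that determine it. For the lower estimate, combine the elements of an integral basis with integer coefficients bounded by a small multiple of $2^\ell$.

Replacing $c$ by a multiple enlarges $\mC[c,\ell]$. A fixed linear map $\mC\to\mC'$, applied to each block, sends $\mC[c,\ell]$ into $\mC'[c',\ell]$ for some constant $c'$. Thus any \emph{finite} collection of linear maps can be used at the cost of a change of constant.

For subspaces $D\subseteq E\subseteq\Q^r$, put
\[
w(D,E)=\dim D+2\dim(E/D)=2\dim E-\dim D.
\]
Here $D$ will describe erasures, which the receiver knows, and $E/D$ will describe errors. The first expression shows that $w(AD,AE)\le w(D,E)$ for every linear map $A$, and that $w(D_1+D_2,E_1+E_2)\le w(D_1,E_1)+w(D_2,E_2)$.

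\begin{definition}\label{carry}
A network \textbf{carries} $\mC$ if for every $c$ there are a constant $c'$ and a finite set $\mL$ of subspaces of $\Q^r$ with the following property. For every $\ell$, every nonempty set $\Sigma$ of at most $2^{c\ell}$ \textbf{headers}, and every alphabet of size at least $2^{m\ell^2+c'\ell}$, there exist
\begin{itemize}
\item an encoder at $S$, with inputs $(x,h)\in\mC[c,\ell]\times\Sigma$,
\item a network code, and
\item a decoder at $T$, with outputs $(\hat x,\hat h,D)\in\mC[c',\ell]\times\Sigma\times\mL$,
\end{itemize}
such that every execution, with any number $\nu$ of errors, has a \textbf{witness} $E\in\mL$ satisfying:
\begin{enumerate}
\item[(a)] $D\subseteq E$ and $w(D,E)\le2\nu$;
\item[(b)] all columns of $\hat x-x$ lie in $E$;
\item[(c)] $\hat h=h$ or $E=\Q^r$.
\end{enumerate}
\end{definition}

Headers are not assumed to be reliable. Condition (c) says that a wrong header costs the adversary as much as a loss of the whole space.

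\begin{proposition}\label{rules}
The following hold.
\begin{enumerate}
\item A vulnerable edge carries $\Q^{1\times m}$. A safe bundle of width $b$ carries every matrix code of dimension at most $bm$.
\item If $\mN$ carries $\mC$ and $A:\Q^r\to\Q^{r'}$ is a linear surjection, then $\mN$ carries $A\mC$.
\item If two networks carry $\mC$, then so does their series composition.
\item If $\mN_j$ carries $\mC_j\subseteq\Q^{r_j\times m}$ for $j=1,2$, then their parallel composition carries $\mC_1\oplus\mC_2\subseteq\Q^{(r_1+r_2)\times m}$.
\end{enumerate}
\end{proposition}

\begin{proof}
In each construction, the new subspaces are fixed functions of old ones, so they again range over a finite set independent of $\ell$.

1. By~\eqref{count}, the pair $(x,h)$ can be sent as it is. The decoder reads it, interpreting unused symbols arbitrarily, and sets $D=0$. The witness is $\Q$ if the vulnerable edge is corrupted, and $0$ in all other cases.

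2. Apply a linear right inverse of $\mC\to A\mC$ to the input and use the scheme for $\mC$. Output $(A\hat x,\hat h,AD)$. The witness is $AE$, and (c) holds because $A$ is surjective.

3. Let the first scheme produce $(x',h_1,D_1)$, with witness $E_1$. The common node passes $x'$ with header $(h_1,D_1)$ to the second scheme, invoked with a large enough constant. Let this produce $(x'',(h_2,\hat D_1),D_2)$, with witness $E_2$. Output $(x'',h_2,\hat D_1+D_2)$.

If $E_2=\Q^r$, then $\Q^r$ is a witness, since $w(\hat D_1+D_2,\Q^r)\le w(D_2,\Q^r)$. Otherwise $(h_2,\hat D_1)=(h_1,D_1)$, and $E_1+E_2$ is a witness.

4. Send the two components of $x$ through the two networks, each with header $h$. Let $\hat x$ be formed from the two decoded matrices. Denote the decoded headers, the erasure spaces and the witnesses by $h_j,D_j,E_j$, and put $w_j=w(D_j,E_j)$. If $h_1=h_2$, output $(\hat x,h_1,D_1\oplus D_2)$, with witness $E_1\oplus E_2$.

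Suppose that $h_1\ne h_2$. Put $s_j=r_j-\dim D_j$, and assume by symmetry that $s_1\ge s_2$. Choose $D_1'\supseteq D_1$ of dimension $\dim D_1+s_2$, depending only on $(D_1,D_2)$. Set
\[
D=D_1'\oplus\Q^{r_2},\qquad E=(E_1+D_1')\oplus\Q^{r_2},
\]
and output $(\hat x,h_1,D)$. Condition (b) holds for $E$. If $h_1=h$, then $h_2\neq h$, so $E_2=\Q^{r_2}$ and $w_2=r_2+s_2$. Hence
\[
w(D,E)\le\dim D_1+s_2+r_2+2\dim(E_1/D_1)=w_1+w_2.
\]
If $h_1\ne h$, then $E_1=\Q^{r_1}$, so $E$ is the whole space and
\[
w(D,E)=2r_1+2r_2-(\dim D_1+s_2+r_2)=w_1+\dim D_2\le w_1+w_2.
\]
In both cases (a) and (c) hold.
\end{proof}

\subsection{Partial Decoding to a Subcode}

A node in front of a bottleneck has to replace a corrupted word by a word of a smaller code. The next lemma tells it what to erase. Orthogonal complements refer to the standard inner product.

\begin{lemma}\label{iso}
Let $\mS$ be a family of subspaces of $\Q^r$, all containing a subspace $D$. There is a subspace $D'\supseteq D$ such that:
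\begin{enumerate}
\item[(i)] $w(D',E+D')\le w(D,E)$ for every $E\in\mS$;
\item[(ii)] every bilinear form that vanishes on $E^\perp\times E^\perp$ for all $E\in\mS$ vanishes on $D'^\perp\times D'^\perp$.
\end{enumerate}
\end{lemma}

\begin{proof}
The choice $D'=D$ satisfies (i). Take $D'\supseteq D$ of maximum dimension subject to (i), and put $K=D'^\perp$. Suppose that a form $\beta$ violates (ii). Then so does its symmetric or its skew-symmetric part, so we may assume that $\beta$ is of one of these types. Let $K_0$ be the radical of $\beta|_{K\times K}$, and let $\rho=\dim(K/K_0)>0$.

For $E\in\mS$, put $I=E^\perp\cap K$. The image of $I$ in the nondegenerate space $K/K_0$ is totally isotropic, so $\dim(I\cap K_0)\ge\dim I-\rho/2$. With $D''=K_0^\perp$ we obtain
\begin{align*}
w(D'',E+D'')&=r+\dim K_0-2\dim(I\cap K_0)\\
&\le r+\dim K-2\dim I=w(D',E+D').
\end{align*}
Thus $D''\supsetneq D'$ satisfies (i), a contradiction.
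\end{proof}

\begin{proposition}\label{sub}
If $\mN$ carries $\mC'$, then it carries every subspace $\mC\subseteq\mC'$.
\end{proposition}

\begin{proof}
Write $a^{(u)}$ for the $u$-th column of $a\in\Q^{r\times m}$. For $x=(x_1|\cdots|x_\ell)$, let $\Gamma(x)$ be the collection of matrices
\[
\Gamma_{uv}(x)=\sum_{j=1}^\ell x_j^{(u)}\big(x_j^{(v)}\big)^\top,\qquad 1\le u,v\le m.
\]
For $x\in\mC[c,\ell]$, their entries lie in $c^{-2}\Z$ and have absolute value at most $\ell c^24^\ell$. So $\Gamma$ takes $2^{O(\ell)}$ values on $\mC[c,\ell]$. We may therefore use the scheme for $\mC'$ with header set $\Sigma\times\Gamma(\mC[c,\ell])$, and send $x$ with header $(h,\Gamma(x))$. Let $\mL$ be the finite set of subspaces of that scheme. Its output has the form $(y,(\hat h,\Gamma(z)),D)$ for some $z\in\mC[c,\ell]$.

The decoder computes the family $\mS$ of all $E\in\mL$ with $E\supseteq D$ and
\begin{equation}\label{gram}
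\alpha^\top\Gamma_{uv}(y)\alpha'=\alpha^\top\Gamma_{uv}(z)\alpha'
\quad\text{for all }u,v\text{ and all }\alpha,\alpha'\in E^\perp.
\end{equation}
The witness $E_0$ of the execution belongs to $\mS$. This is trivial if $E_0=\Q^r$. Otherwise $\Gamma(z)=\Gamma(x)$ by (c), and $\alpha^\top y=\alpha^\top x$ for $\alpha\in E_0^\perp$ by (b).

For each of the finitely many pairs $(D,\mS)$, fix a space $D'$ as in Lemma~\ref{iso}. By (ii), the equalities in~\eqref{gram} hold for all $\alpha,\alpha'\in D'^\perp$. Let $\Mat(D')$ be the space of $r\times m$ matrices with columns in $D'$. A linear functional $f$ vanishing on $\mC+\Mat(D')$ has the form $f(a)=\sum_u\alpha_u^\top a^{(u)}$ with all $\alpha_u\in D'^\perp$. Therefore
\[
\sum_jf(y_j)^2=\sum_{u,v}\alpha_u^\top\Gamma_{uv}(y)\alpha_v
=\sum_{u,v}\alpha_u^\top\Gamma_{uv}(z)\alpha_v=\sum_jf(z_j)^2=0.
\]
It follows that every block $y_j$ lies in $\mC+\Mat(D')$.

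For each $D'$, fix a linear map $P:\mC+\Mat(D')\to\mC$ such that $a-Pa\in\Mat(D')$ for all $a$. The decoder outputs $((Py_1|\cdots|Py_\ell),\hat h,D')$. Only finitely many maps $P$ occur, so the entries are bounded as required. By (i), the space $E_0+D'$ is a witness.
\end{proof}

Together with Parts 1, 2 and 4 of Proposition~\ref{rules}, this shows that a vulnerable bundle of width $b$ carries every matrix code of length at most $b$. Vulnerable bundles thus limit the length of a code, and safe bundles limit its dimension.

\subsection{A Code Approaching the Cut-Set Bound}

Let $\F$ be a number field of degree $m$. Expanding each coordinate as a row in a fixed basis identifies $\F^r$ with $\Q^{r\times m}$. This commutes with left multiplication by rational matrices. For $\Theta\in\Q^{r\times J}$, $G\in\Q^{J\times d}$ and $I\subseteq J$, let $\Theta_I$ consist of the columns of $\Theta$, and $G_I$ of the rows of $G$, indexed by $I$.

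\begin{proposition}\label{matrices}
Let $\mN$ be built on an extension-parallel topology, and let $t\ge0$. There are a finite set $J$ and matrices $\Theta\in\Q^{r\times J}$, $G\in\Q^{J\times d}$ such that
\begin{equation}\label{rank}
\rk G_{J\setminus I}+(\rk\Theta_I-y)^+\ge\kappa(y)\qquad\text{for all }I\subseteq J,\ 0\le y\le2t,
\end{equation}
and $\mN$ carries the $\F$-column space of $\Theta\Lambda G$ for every number field $\F$ and every diagonal matrix $\Lambda\in\F^{J\times J}$.
\end{proposition}

\begin{proof}
By induction on its topology, $\mN$ is generated from single edges by parallel composition and by series composition with a bundle. We follow this construction, using Propositions~\ref{rules} and~\ref{sub} and the relations~\eqref{kappa}.

\textbf{Case 1: a single edge.} For a vulnerable edge take $\Theta=G=(1)$. For a safe edge take $|J|=2t+1$, let $\Theta$ be the identity, and let $G$ be the all-ones column. In both cases the code is carried. If $I\ne J$, the first term of~\eqref{rank} is $1$. If $I=J$, the second term is $(|J|-y)^+\ge\kappa(y)$.

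\textbf{Case 2: parallel composition.} Take block diagonal matrices. The code is the direct sum of the two codes, so it is carried. Given $I$, write $\rk\Theta_I=\rho_1+\rho_2$ according to the blocks, and put $y_1=\min\{y,\rho_1\}$ and $y_2=y-y_1$. Then $(\rho_1+\rho_2-y)^+=(\rho_1-y_1)^++(\rho_2-y_2)^+$. So the left side of~\eqref{rank} is at least $\kappa_1(y_1)+\kappa_2(y_2)\ge\kappa(y)$.

\textbf{Case 3: a safe bundle of width $b$ in series.} Replace $G$ by $GZ$, where $Z\in\Q^{d\times b}$ satisfies $\rk(GZ)_I=\min\{b,\rk G_I\}$ for all $I$. Such a matrix exists, since these are finitely many nonempty Zariski-open conditions over an infinite field. The left side of~\eqref{rank} is then unchanged or at least $b$, as required. The new code is a subspace of the old one and has $\Q$-dimension at most $bm$. Both the old network and the bundle carry it, hence so does their composition.

\textbf{Case 4: a vulnerable bundle of width $b$ in series.} If $r\le b$, keep both matrices. Otherwise replace $\Theta$ by $A\Theta$, where $A\in\Q^{b\times r}$ is surjective and $\rk(A\Theta)_I=\min\{b,\rk\Theta_I\}$ for all $I$. This is possible as in Case~3. The left side of~\eqref{rank} is unchanged or at least $(b-y)^+$. The old network carries the new code, and so does the bundle, because the length is at most $b$.
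\end{proof}

\begin{proposition}\label{ach}
Every network built on an SLI topology satisfies~\eqref{goal}.
\end{proposition}

\begin{proof}
In a series composition, the common node can decode and encode again. By~\eqref{kappa} we may therefore assume that the topology is extension-parallel. We may also assume that $k=\kappa(2t)\ge1$. Take $\Theta,G$ from Proposition~\ref{matrices} and modify $G$ as in Case~3, with $b=k$. Then $G$ has $k$ columns, \eqref{rank} still holds for $y=2t$, and the resulting codes are still carried.

Write $J=\{1,\dots,n\}$. Let $m=2^n$, $\xi=2^{1/m}$ and $\F=\Q(\xi)$, which has degree $m$. Let $\Lambda$ have diagonal entries $\lambda_j=\xi^{2^{j-1}}$. The products $\prod_{j\in I}\lambda_j$ for $I\subseteq J$ are $1,\xi,\dots,\xi^{m-1}$, so they are linearly independent over $\Q$. Let $\mC$ be the $\F$-column space of $\Theta\Lambda G$.

Let $E\subseteq\Q^r$ have dimension at most $2t$, and let $\Pi$ be a rational matrix with kernel $E$. By~\eqref{rank}, $\rk G_{J\setminus I}+\rk(\Pi\Theta)_I\ge k$ for all $I$. Theorem~\ref{edmonds} gives a $k$-set $I_0$ for which $G_{I_0}$ and $(\Pi\Theta)_{I_0}$ both have rank $k$. Form a matrix $B$ from $k$ rows of $\Pi\Theta$ so that $B_{I_0}$ is invertible. By the Cauchy--Binet formula,
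\[
\det(B\Lambda G)=\sum_{|I|=k}\det B_I\,\det G_I\prod_{j\in I}\lambda_j\ne0.
\]
So $\Pi\Theta\Lambda G$ is injective. Hence $\dim_\Q\mC=km$, and no nonzero matrix in $\mC$ has all its columns in $E$. As $E$ was arbitrary, every nonzero matrix in $\mC$ has rank greater than $2t$.

Apply Definition~\ref{carry} to $\mC$, with $c=1$ and a single header. Suppose that executions with inputs $x,x'$, and at most $t$ errors each, deliver the same symbols to $T$. They have the same $\hat x$ and $D$. If $E,E'$ are their witnesses, the columns of $x-x'$ lie in $E+E'$, and
\[
\dim(E+E')\le\dim E+\dim E'-\dim D=\tfrac12\big(w(D,E)+w(D,E')\big)\le2t.
\]
Every block of $x-x'$ is therefore zero. By~\eqref{count}, we have an unambiguous code of size $2^{km\ell^2-O(\ell)}$ whenever $Q\ge2^{m\ell^2+c'\ell}$. For large $Q$, the largest admissible $\ell$ satisfies $\log_2Q=m\ell^2+O(\ell)$, which gives~\eqref{goal}. The remaining values of $Q$ are absorbed in the constant.
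\end{proof}

\section{Multishot Mixed Cut-Set Bound}\label{upper}

The Multishot Double Cut-Set Bound places all errors on one cut and observes a later cut. We divide the errors instead: some are spent upstream, and the others make part of the observed cut useless. We state the result for an alphabet of size $Q$, with entropies in base $Q$. By~\eqref{scen}, the choice $Q=q^i$ covers both scenarios.

\begin{theorem}[Mixed Cut-Set Bound]\label{mixed}
Let $C$ be unambiguous for some network code. Let $\mE'$ be an antichain cut, let $Y\subseteq\mE'\cap\mU$, and let $d\ge0$ be an integer with $2d+|Y|\le2t$.
\begin{enumerate}
\item Consider the executions with at most $d$ errors, each on an edge that precedes an edge of $\mE'$. Among these executions, the symbols on $\mE'\setminus Y$ determine the codeword.
\item Let $d\ge1$, and let $e$ be a vulnerable source edge that precedes $f\in\mE'\setminus Y$. For a uniformly random codeword and no errors, let $Z$ be the symbol on $f$, and let $X'$ be the tuple of symbols on the source edges other than $e$ that precede $f$. Then
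\[
\log_Q|C|\le|\mE'\setminus Y|-1+I(X';Z).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
1. Suppose that two such executions agree on $\mE'\setminus Y$. Split $Y$ into sets $Y_1,Y_2$ of size at most $t-d$. In the first execution, overwrite $Y_1$ with the symbols of the second. In the second, overwrite $Y_2$ with the symbols of the first. Since $\mE'$ is an antichain, this affects nothing that precedes an edge of $\mE'$. The new executions have at most $t$ errors each and deliver the same symbols on $\mE'$.

Call an edge \emph{late} if it begins a path to $T$ that avoids $\mE'$. A late edge is preceded by an edge of $\mE'$. So it does not leave $S$ and, by the antichain property, it has no error. The edges entering its tail are late or belong to $\mE'$. By induction, the executions agree on all late edges, and hence on all edges entering $T$. Their codewords are therefore equal.

2. Let $X$ be the codeword and write $Z=g(X_e,X')$. Let the adversary deliver on $e$ a symbol $\tilde X_e$ drawn from the law of $X_e$ given $X'$, conditionally independently of $X$. Then $f$ carries $\tilde Z=g(\tilde X_e,X')$, and $I(X;\tilde Z)=I(X';\tilde Z)=I(X';Z)$. By Part~1, $X$ is determined by $\tilde Z$ and $|\mE'\setminus Y|-1$ further symbols. So $H(X\mid\tilde Z)\le|\mE'\setminus Y|-1$, and the claim follows.
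\end{proof}

\begin{corollary}\label{sing}
Every series-parallel network satisfies $R(Q)\le\kappa(2t)$.
\end{corollary}

\begin{proof}
A minimal cut of a series composition is a minimal cut of one part. A minimal cut of a parallel composition is a union of minimal cuts of the two parts. By induction, all minimal cuts are antichains. Apply Theorem~\ref{mixed} to a minimal cut attaining $\kappa(2t)$, with $d=0$ and $Y$ as large as possible.
\end{proof}

\begin{remark}\label{anti}
Corollary~\ref{sing} is the bound of~\cite{RK}. We included a proof because the bound can fail for cuts that are not antichains, which \cite[Theorem~3.6 and Remark~5.2]{CMRS} allow. This effect of backward edges is known in other adversarial models~\cite{KHEA,KTT}. For an example, let $t=1$ and take two vulnerable edges $S\to V_1$. Add safe edges as follows: two $S\to V_2$, two $V_1\to T$, one $V_1\to V_2$ and one $V_2\to T$. The vulnerable edges and the last edge form a cut of value $1$. The source sends $(u,u)$ to $V_1$ and $(u,v)$ to $V_2$. The node $V_1$ forwards both received symbols to $T$ and the first to $V_2$. Then $V_2$ sends $v$ and a bit saying whether that symbol equals $u$. This conveys $Q\lfloor Q/2\rfloor$ messages.
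\end{remark}

\subsection{Multishot Capacity of $\fH_t$}

We apply Theorem~\ref{mixed} to three cuts at once and obtain the limit announced in Section~\ref{example}.

\begin{proposition}\label{capH}
For $t\ge3$, the network $\fH_t$ has $\kappa(2t)=2$ and
\[
\tfrac53-O(1/\log Q)\le R(Q)\le\tfrac53.
\]
\end{proposition}

\begin{proof}
Record a cut by its numbers of safe and vulnerable edges. The minimal cuts of the branch through $V$ have types $(1,1)$, $(2,0)$, $(1,2t-2)$ and $(0,4t-4)$. Those of the branch through $V_3$ have types $(1,0)$ and $(0,2t)$. Since $4t-4>2t$, the eight combinations give $\kappa(2t)=2$.

For the upper bound, let $C$ be unambiguous and put $R=\log_Q|C|$. Let $X_2$ and $Z_j$ be the error-free symbols on $e_2$ and $f_j$ for a uniform codeword. Let $Y$ be the bundle $V\to V_2$. Part~2 of Theorem~\ref{mixed}, with $\mE'=Y\cup\{f_1,f_3\}$, $d=1$, $e=e_1$ and $f=f_1$, gives
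\[
R\le1+I(X_2;Z_1)\le2-H(Z_1\mid X_2).
\]
The same holds for $Z_2$. Now let $Y$ be the bundle $S\to V_3$. Part~1, with $\mE'=Y\cup\{f_1,f_2\}$ and $d=0$, shows that $(Z_1,Z_2)$ determines the codeword. Hence
\[
R\le H(X_2)+H(Z_1\mid X_2)+H(Z_2\mid X_2)\le1+2(2-R),
\]
that is, $R\le5/3$.

For the lower bound, let $Q\ge2t$ and $p=\lfloor(Q/2t)^{1/3}\rfloor$. The message is $(a_1,\dots,a_5)\in(\Z/p\Z)^5$, and unused alphabet symbols are read as zero. The source sends $(a_4,a_5)$ on $e_1$, sends $(a_1,a_2,a_3)$ on $e_2$, and repeats $(a_1+a_3,a_4,a_5)$ on the edges to $V_3$. If $V$ receives $(\tilde a_4,\tilde a_5)$ on $e_1$, it repeats $(a_1,a_2,\tilde a_4)$ on the edges to $V_1$ and $(a_2,a_3,\tilde a_5)$ on the edges to $V_2$. As in~\cite[Section~3.2]{HKKR}, each $V_j$ reports a most frequent input $z$ and its multiplicity $\mu$. This needs at most $2tp^3\le Q$ symbols.

On a bundle of width $b$, the report $(z,\mu)$ implies at least $b-\mu$ errors. It implies at least $\mu$ errors if $z$ was not the triple sent. So two executions with the same report and different triples sent have at least $b$ errors on that bundle in total.

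Take two executions, with at most $2t$ errors in total, that agree at $T$. If they send different triples to $V_3$, there are no errors elsewhere, and the reports of $V_1,V_2$ determine the message. Otherwise they agree on $(a_1+a_3,a_4,a_5)$. Since $4t-4>2t$, they also agree on $(a_1,a_2)$ or on $(a_2,a_3)$. In every case the messages coincide, so $R(Q)\ge5\log_Qp$.
\end{proof}

The next result shows that errors at two depths are essential for this upper bound.

\begin{proposition}\label{compare}
Let $\mE_1$ be an antichain cut of $\fH_t$. If the vulnerable set is reduced to $\mU\cap\mE_1$, then $R(Q)\ge2-o(1)$ as $Q\to\infty$.
\end{proposition}

\begin{proof}
Either $e_1\notin\mE_1$, or $\mE_1$ contains no edge leaving $V$. It thus suffices to treat $\fH_t$ with only $e_1$ made safe, and $\fH_t$ with only the edges leaving $V$ made safe. In the first case $\{e_1,e_2\}$ is a safe bundle. In the second, forwarding turns the part from $V$ to $T$ into a safe bundle of width $2$. Both resulting networks are built on extension-parallel topologies and have $\kappa(2t)=2$, so Proposition~\ref{ach} applies.
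\end{proof}

The Multishot Double Cut-Set Bound with first cut $\mE_1$ uses only errors on $\mU\cap\mE_1$, so it also bounds the network of Proposition~\ref{compare}. With antichain cuts it therefore gives at least $2-o(1)$ on $\fH_t$, whereas the limiting capacity is $5/3$.

\subsection{Multishot Capacity of Bridge Networks}

The \textbf{Wheatstone bridge} is the topology with edges $S\to V_1$, $S\to V_2$, $V_1\to V_2$, $V_1\to T$ and $V_2\to T$. For $t\ge1$ and $n=2t+1$, let $\fW_t$ be obtained by replacing these edges with bundles of widths $n$, $2t$, $n$, $1$ and $2t$, respectively. Only the two bundles leaving $S$ are vulnerable.

\begin{proposition}\label{capW}
The network $\fW_t$ has $\kappa(2t)=2t+1$ and $R(Q)\le2t+1-\frac1{4t+1}$.
\end{proposition}

\begin{proof}
The minimal cuts consist of the edges leaving $\{S\}$, $\{S,V_1\}$, $\{S,V_2\}$ or $\{S,V_1,V_2\}$. Their values are $n$, $n+1$, $n$ and $n$.

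Let $C$ be unambiguous and put $R=\log_Q|C|$. For a uniform codeword and no errors, let $X=(X_1,\dots,X_n)$ be the input of $V_1$, and let $Z$ be the symbol it sends to $T$. Write $X_{-j}$ for $X$ with $X_j$ omitted. Apply Part~1 of Theorem~\ref{mixed} to the edges leaving $S$, with $Y$ the bundle $S\to V_2$. This gives $H(X)=R$, so $H(X_j\mid X_{-j})\ge R-(n-1)$. Part~2, applied to the edges entering $T$ with $Y=\emptyset$, gives $H(Z\mid X_{-j})\le H(Z)+n-1-R$. As $Z$ is a function of $X$,
\begin{align*}
R-H(Z)=H(X\mid Z)&\ge\sum_{j=1}^nH(X_j\mid X_{-j},Z)\\
&=\sum_{j=1}^n\big(H(X_j\mid X_{-j})-H(Z\mid X_{-j})\big)
\ge n\big(2R-2(n-1)-H(Z)\big).
\end{align*}
Using $H(Z)\le1$, we get $(2n-1)R\le(n-1)(2n+1)=n(2n-1)-1$.
\end{proof}

\subsection{Multishot Capacity on General Topologies}

It remains to show that these two families account for every topology that is not SLI.

\begin{proof}[Proof of Theorem~\ref{main}]
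Networks built on an SLI topology are series-parallel. So Part~1 follows from Proposition~\ref{ach}, Corollary~\ref{sing} and~\eqref{scen}. For Part~2 we select a subgraph of $\mG$ with five marked paths, and a model network.

\textbf{Case 1: $\mG$ is not series-parallel.} By Theorem~\ref{duffin}, it contains a subdivision of the Wheatstone bridge. Mark the five subdivided edges. They correspond to the five bundles of the model $\fW_t$.

\textbf{Case 2: $\mG$ is series-parallel but not SLI.} Every series-parallel topology is a series composition of \emph{blocks}, each a single edge or a parallel composition. Fix a decomposition of $\mG$. Suppose that each side of every parallel composition in it has at most one block that is not a single edge. By induction, all these parallel compositions are then extension-parallel, and $\mG$ is SLI. This is excluded, so some parallel composition has sides $\mG_1,\mG_2$ such that two blocks of $\mG_1$ are parallel compositions.

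Mark one path through each side of these two blocks, and one path through $\mG_2$. Add an unmarked path through each other block of $\mG_1$. The model is $\fH_t$. The marked paths in the earlier block correspond to $e_1,e_2$. Those in the later block correspond to the routes from $V$ to $T$ through $V_1,V_2$. The fifth corresponds to the route through $V_3$.

In both cases, add a path from $S$ to the first vertex of the subgraph and a path from its last vertex to $T$, where needed. By acyclicity, these are disjoint and meet the subgraph only in those vertices. Replace the first edge of each marked path by the corresponding bundle, or pair of bundles, of the model. Replace every other selected edge by a safe bundle of width $2t+1$, which we call auxiliary. The resulting network $\mN$ is built on $\mG$.

Contracting the auxiliary bundles gives the model, and each merged node can simulate the nodes it replaces. So $R(Q)$ for $\mN$ is at most $R(Q)$ for the model. A cut of $\mN$ that contains a whole auxiliary bundle has value at least $2t+1$. Any other cut contains a cut of the model, because every $S$--$T$ path of the model lifts to $\mN$. So $\kappa(2t)$ for $\mN$ is at least $\kappa(2t)$ for the model. Propositions~\ref{capW} and~\ref{capH} now give $R(Q)\le\kappa(2t)-1/(4t+1)$ for all $Q$, and~\eqref{scen} completes the proof.
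\end{proof}

\section{Conclusion}\label{conclusion}

For every $t\ge3$, we determined the single-terminal topologies on which the Singleton Cut-Set Bound is always the limiting capacity. On networks built on these topologies, our result also answers the question of~\cite{CMRS} in Scenario~A.1: repeated use gives a gain exactly when $C_1<\kappa(2t)$. Table~\ref{summary} collects the values obtained.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
Network & $\kappa(2t)$ & Limiting capacity & Result\\
\hline
Built on an SLI topology & $k$ & $k$ & Theorem~\ref{main}\\
\hline
$\fH_t$, $t\ge3$ & $2$ & $5/3$ & Proposition~\ref{capH}\\
\hline
$\fW_t$, $t\ge1$ & $2t+1$ & at most $2t+1-\frac1{4t+1}$ & Proposition~\ref{capW}\\
\hline
\end{tabular}
\caption{Limits are taken as $q^i\to\infty$ in Scenario A.1 and as $q\to\infty$ in Scenario A.2.}
\label{summary}
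\end{table}

For $t\in\{1,2\}$ we have shown that being SLI is sufficient and that being series-parallel is necessary, and we have not settled the topologies in between. We have also not determined the capacity in Scenario~A.2 over a fixed alphabet, or treated networks with several terminals.

\appendix
\section{Combinatorial Background}

The first result is the matroid intersection theorem, stated for matrices.

\begin{theorem}[Edmonds~\cite{Edm}]\label{edmonds}
Let $B$ be a matrix with columns indexed by a finite set $J$, and let $G$ be a matrix with rows indexed by $J$. The largest size of a set $I_0\subseteq J$ with $\rk B_{I_0}=\rk G_{I_0}=|I_0|$ equals $\min_{I\subseteq J}(\rk B_I+\rk G_{J\setminus I})$.
\end{theorem}

\begin{theorem}[Duffin~\cite{Duf}; see~\cite{VTL} for the directed form]\label{duffin}
An acyclic directed multigraph with a unique source and a unique sink, distinct from each other, is series-parallel if and only if no subgraph of it is a subdivision of the Wheatstone bridge.
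\end{theorem}

\end{document}
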